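# INTEGRATED SQUARE OF A DENSITY: EXACT CONDITIONS FOR POINTWISE INFERENCE AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

We determine when inference on $\int f^2$ is possible, by any method, in a model of bounded densities on $\mathbb R^d$ that restricts only the order of a modulus of smoothness in $L^2\cap L^p$, $p\ge2$. All limits are taken at a fixed density. For a rate $r_n$ no faster than $n^{-1/2}$, the answer depends on one sequence $\beta_n(f)$, a rescaled square of the modulus. Valid intervals of length $O_P(r_n)$ exist if and only if $\beta_n(f)$ is bounded for each $f$ in the model. A studentized estimator with a limit law and a standard error $O_P(r_n)$ exists if and only if $\beta_n(f)\to0$ for each $f$. For Borel models and $r_n=n^{-1/2}$, an efficient estimator exists if and only if these sequences tend to zero at a common rate. This settles the critical Sobolev order $s=d/4$: regular estimators come arbitrarily close to the information bound at every density, but no estimator attains it at every density. The necessity statements extend to the entropy and other nonlinear integral functionals. We also characterize the compact sets of Sobolev orders in $(0,d/4]$ to which intervals can adapt when the radius is known.

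## 1 Introduction

### 1.1 Problem and results overview

Let $X_1,\dots,X_n$ be i.i.d. with bounded density $f$ on $\mathbb R^d$, and let $\theta(f)=\int f^2$. This functional has influence function $2(f-\theta(f))$ and information bound
$$V(f)=4\Big(\int f^3-\theta(f)^2\Big).$$
It is the standard example of a parameter whose information bound is finite and yet may be out of reach. Bickel and Ritov (1988) located the change of behavior at smoothness $1/4$ on the line. By their work and that of Birgé and Massart (1995), Laurent (1996), and Giné and Nickl (2008), the bound is attained when the smoothness $s$ exceeds $d/4$, and the minimax rate is $n^{-4s/(4s+d)}$ otherwise.

Limit laws below the threshold came later. Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016) proved asymptotic normality of a series estimator around its mean. For $d=1$, Delatte (2025) did so for the kernel estimator of Giné and Nickl and built confidence intervals by under-smoothing. At $s=1/4$, the bandwidth $A/n$ gives him a limit variance that exceeds $V(f)$ by a multiple of $1/A$.

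These results describe particular estimators under sufficient conditions, and they raise two questions. Is a negligible bias a requirement of the method or of the problem? Can the excess variance at the critical order be removed? Minimax bounds do not decide either one, because limit laws and efficiency are statements about each fixed density.

Our first contribution answers both questions for every *smoothness model*. This means a set of bounded densities that contains, along with $f$, every bounded density whose modulus of smoothness is $O(\omega_f)$. The modulus $\omega_f$ has a fixed order $k>d/4$ and is measured in $L^2\cap L^p$ for a fixed $p\ge2$. Given a rate with $n^{-1/2}\le r_n\to0$, put
$$h_n=(nr_n)^{-2/d},\qquad \beta_n(f)=\omega_f(h_n)^2/r_n. \tag{1.1}$$
We prove three equivalences.

- Valid intervals of length $O_P(r_n)$ exist exactly when $\beta_n(f)=O(1)$ for each $f$ in the model.
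- A studentized estimator with a limit law and a standard error $O_P(r_n)$ exists exactly when $\beta_n(f)=o(1)$ for each $f$.
- For a Borel model and $r_n=n^{-1/2}$, an efficient estimator exists exactly when a single sequence $\varepsilon_n\to0$ satisfies $\beta_n(f)=O(\varepsilon_n)$ for each $f$.

In each case a procedure built from the kernel estimator succeeds whenever any procedure does. The three conditions separate at the critical order.

| Bounded densities in | Valid root-$n$ intervals | Root-$n$ limit law | Efficient estimator |
|---|---|---|---|
| $H^s$, $s>d/4$ | yes | yes | yes |
| $H^{d/4}$ | yes | yes | no |
| $B^{d/4}_{2,\infty}$ | yes | no | no |
| $H^s$, $s<d/4$ | no | no | no |

On $H^{d/4}$ there are regular, asymptotically normal estimators whose variance is arbitrarily close to the bound, yet no estimator is asymptotically linear throughout the model. An estimator that is efficient at all smooth compactly supported densities is not even root-$n$ consistent there. We know of no earlier example of a parameter with these properties.

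Our second contribution concerns unknown smoothness. Below the threshold, neither estimators nor intervals can adapt to two Sobolev spaces, even pointwise. For Sobolev balls of known radius, intervals can adapt to a compact set of orders in $(0,d/4]$ exactly when that set has no infinite strictly decreasing sequence.

Several earlier ideas enter the proofs. Bickel and Ritov (1988) and Ritov and Bickel (1990) superposed perturbations at infinitely many scales to defeat an estimator at one fixed density. Our result on rates of estimation carries their argument to general moduli. Brown, Low, and Zhao (1997) studied how far fixed-parameter asymptotics can improve on minimax bounds in curve estimation. Our efficiency proof is in their spirit and uses a contiguity step of the kind behind Brown and Low (1996). Pfanzagl (2000) showed that optimal non-parametric rates can be incompatible with locally uniform convergence to a limit law. We dispense with uniformity by a category argument, a device used in statistics by Putter and van Zwet (1996), among others. For general Borel models we adapt the proof of the Hurewicz-type theorem of Kechris and Saint Raymond (Kechris, 1995, Section 21.F).

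Other characterizations answer different questions. Klaassen (1987) relates asymptotic linearity to estimability of the influence function, and maxiset theory describes where a given procedure attains a rate (Kerkyacharian and Picard, 2002). Maximal risks over balls, with or without adaptation, are treated by Efromovich and Low (1996), Cai and Low (2006), Mukherjee, Tchetgen Tchetgen, and Robins (2015), and Goldenshluger and Lepski (2020).

The remainder of this section fixes the hypotheses and expands the kernel estimator. Section 2 states the three equivalences and their consequences. Section 3 treats unknown smoothness. Proofs are in the Supplementary Material.

### 1.2 Estimator and hypotheses

Let $\mathcal D$ be the set of bounded densities on $\mathbb R^d$. Fix $p\in[2,\infty]$ and an integer $k>d/4$. With $\Delta_ug=g(\cdot+u)-g$, define
$$\omega_g(t)=\sup_{|u|\le t}\max\big(\|\Delta_u^kg\|_2,\|\Delta_u^kg\|_p\big).$$
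The modulus is non-decreasing and satisfies $\omega_g(mt)\le m^k\omega_g(t)$ for integers $m\geq1$. Therefore
$$\omega_g(t)\ge2^{-k}\min(1,t/h)^k\,\omega_g(h)\qquad(t,h>0). \tag{1.2}$$
By Fatou's lemma, $g\mapsto\omega_g(t)$ is lower semi-continuous on $L^2$.

**Assumption M.** *The model $\mathcal F$ is a non-empty subset of $\mathcal D$. If $f\in\mathcal F$, $g\in\mathcal D$, and $\omega_g(t)=O(\omega_f(t))$ as $t\to0$, then $g\in\mathcal F$.*

**Assumption R.** *The rate satisfies $r_n\ge n^{-1/2}$ and $r_n\to0$. The sequences $h_n$ and $\beta_n(f)$ are given by (1.1).*

**Remark 1.1.** We call a density *smooth* if it is infinitely differentiable and compactly supported. Every $f\in\mathcal D$ has $\omega_f(1)>0$, so (1.2) gives $t^k=O(\omega_f(t))$. Hence a model satisfying Assumption M contains all smooth densities.

**Remark 1.2.** For $0<s<k$ and $1\le q\le\infty$, Assumption M holds for the Besov model
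$$\mathcal B^s_q=\big\{f\in\mathcal D:\ t^{-s}\omega_f(t)\in L^q((0,1),dt/t)\big\}.$$
By lower semi-continuity, this is a Borel subset of $L^2$. For $p=q=2$ it is the set $\mathcal H^s$ of bounded densities with
$$\|f\|_{2,s}^2=\int(1+|\xi|^2)^s|Ff(\xi)|^2\,d\xi<\infty,$$
where $F$ is the Fourier transform. This is the model of Giné and Nickl (2008) and Delatte (2025). For $p=q=\infty$ and non-integer $s$, its compactly supported members are the compactly supported Hölder densities of order $s$. Assumption M is preserved by arbitrary unions and intersections.

**Assumption K.** *The kernel $K$ is bounded and symmetric, $\int K=1$, $\int|K(u)||u|^{2k}du<\infty$, and its moments of orders $1,\dots,2k-1$ vanish.*

We fix such a kernel throughout. With $K_h=h^{-d}K(\cdot/h)$, the estimator is
$$U_n(h)=\binom n2^{-1}\sum_{i<j}K_h(X_i-X_j).$$
Let $\hat f_n$ be the histogram on a grid of cubes of volume $n^{-1/2}$. We use the standard error given by
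$$\hat\sigma_n^2(h)=\frac{V(\hat f_n)}n+\frac{2\,\theta(\hat f_n)\|K\|_2^2}{n^2h^d}>0.$$

Fix $\alpha\in(0,1)$, and let $z$ be the $1-\alpha/2$ quantile of $N(0,1)$. Random intervals $I_n$ are *valid at $f$* if $\liminf_nP_f(\theta(f)\in I_n)\ge1-\alpha$. Constants in $O$ and $O_P$ statements may depend on $f$. No uniformity in $f$ is assumed in our negative results, and none is claimed in the positive ones.

### 1.3 A preliminary expansion

Write $f_h=K_h*f$ and $\theta_h=\int ff_h$. The Hoeffding decomposition is
$$U_n(h)=\theta_h+\frac2n\sum_{i=1}^n\big(f_h(X_i)-\theta_h\big)+W_n(h), \tag{1.3}$$
where $W_n(h)$ is the U-statistic with kernel $w(x,y)=K_h(x-y)-f_h(x)-f_h(y)+\theta_h$.

**Lemma 1.1.** *Let $f\in\mathcal D$.*

1. *For a constant $C$ independent of $n\geq2$ and $h>0$,*
$$|\theta_h-\theta(f)|\le C\omega_f(h)^2,\qquad\|f_h\|_\infty\le C,\qquad\mathbb E\,W_n(h)^2\le\frac C{n^2h^d}.$$
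2. *If $h\to0$, the middle term of (1.3) equals $\frac2n\sum_i(f(X_i)-\theta(f))+o_P(n^{-1/2})$.*
3. *Suppose that $n^2h^d\to\infty$ and $nh^d=O(1)$. For every mean-zero $\ell\in L^2(P_f)$,*
$$\Big(n^{-1/2}\sum_i\ell(X_i),\ nh^{d/2}W_n(h)\Big)\rightsquigarrow N(0,\mathbb E\,\ell^2)\otimes N\big(0,2\theta(f)\|K\|_2^2\big).$$
*Moreover, $\hat\sigma_n^2(h)$ is ratio-consistent for $V(f)/n+2\theta(f)\|K\|_2^2/(n^2h^d)$, and $(U_n(h)-\theta_h)/\hat\sigma_n(h)\rightsquigarrow N(0,1)$.*

For $d=1$ this is essentially contained in Giné and Nickl (2008) and Delatte (2025), with a different variance estimator. The lemma explains (1.1). At bandwidth $h_n$ the standard deviation has order $r_n$, and $\beta_n(f)$ bounds the ratio of bias to standard deviation up to a constant.

## 2 Inference in an arbitrary smoothness model

### 2.1 Three necessary and sufficient conditions

We now show that this ratio governs all procedures. The first result concerns rates and conservative intervals.

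**Theorem 2.1.** *Under Assumptions M and R, the following are equivalent.*

1. *Some estimator satisfies $T_n-\theta(f)=O_P(r_n)$ at every $f\in\mathcal F$.*
2. *Some sequence of intervals is valid and has length $O_P(r_n)$ at every $f\in\mathcal F$.*
3. *$\beta_n(f)=O(1)$ for every $f\in\mathcal F$.*

*If 3 fails, any intervals of length $O_P(r_n)$ at all smooth densities satisfy $\liminf_nP_f(\theta(f)\in I_n)=0$ for some $f\in\mathcal F$.*

The intervals we construct need no prior bound on $\beta_n(f)$. They add to the Wald interval a bias allowance estimated from other bandwidths. The next result says when this allowance can be avoided.

**Theorem 2.2.** *Under Assumptions M and R, the following are equivalent.*

1. *There are statistics $T_n$ and $\tilde\sigma_n>0$ such that, at every $f\in\mathcal F$, $\tilde\sigma_n=O_P(r_n)$ and $(T_n-\theta(f))/\tilde\sigma_n$ converges in distribution.*
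2. *$\beta_n(f)\to0$ for every $f\in\mathcal F$.*

*Under 2, take $h^d=Ah_n^d$ for any fixed $A>0$. Then, at every $f\in\mathcal F$,*
$$\hat\sigma_n(h)=O_P(r_n),\qquad\frac{U_n(h)-\theta(f)}{\hat\sigma_n(h)}\rightsquigarrow N(0,1).$$

**Remark 2.1.** The limit in 1 may be non-normal or non-centered, and it may depend on $f$ in any way. The choice $\tilde\sigma_n=r_n$ is allowed. Thus no bias correction, however constructed, yields a limit law throughout the model at rate $r_n$ unless the under-smoothing condition 2 holds.

For the third result, consider expansions of the form
$$T_n-\theta(f)=\frac1n\sum_{i=1}^n\ell_f(X_i)+o_P(r_n), \tag{2.1}$$
where $\ell_f\in L^2(P_f)$ has mean zero. For $r_n=n^{-1/2}$ this is asymptotic linearity. When $\sqrt n\,r_n\to\infty$, it says that the error is $o_P(r_n)$. We say that a set of densities *has an envelope* if there is a positive sequence $\varepsilon_n\to0$ such that $\beta_n(f)=O(\varepsilon_n)$ for each of its members.

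**Theorem 2.3.** *Let $\mathcal F$ satisfy Assumption M and be a Borel subset of $L^2$. Let $r_n=n^{-\gamma}$ with $0<\gamma\le1/2$. The following are equivalent.*

1. *Some estimator has an expansion (2.1) at every $f\in\mathcal F$.*
2. *$\mathcal F$ has an envelope.*
3. *For some deterministic bandwidth sequence, $U_n(h)$ satisfies (2.1) with $\ell_f=2(f-\theta(f))$ at every $f\in\mathcal F$.*

*When $\gamma=1/2$, they are also equivalent to:*

4. *Some estimator satisfies $\sqrt n(T_n-\theta(f))\rightsquigarrow N(0,V(f))$ at every $f\in\mathcal F$.*

*Suppose that 2 fails and that, at all smooth densities, $T_n$ has the property in 1 (or, for $\gamma=1/2$, the property in 4). Then, for some $f\in\mathcal F$, $|T_n-\theta(f)|/r_n\to\infty$ in probability along a subsequence.*

Condition 4 does not assume that the estimator is regular.

### 2.2 Sobolev and Hölder classes

Put $\gamma(s)=\min\{1/2,\,4s/(4s+d)\}$.

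**Corollary 2.4.** *Let $\mathcal F=\mathcal B^s_q$ with $0<s<k$ and $1\le q\le\infty$. Let $r_n=n^{-\gamma(s)}$ and $h^d=Ah_n^d$ for a fixed $A>0$.*

1. *If $s>d/4$, some estimator is efficient at every $f\in\mathcal F$.*
2. *If $s=d/4$ and $q<\infty$, then at every $f\in\mathcal F$,*
$$\sqrt n\,(U_n(h)-\theta(f))\rightsquigarrow N\big(0,\,V(f)+2\theta(f)\|K\|_2^2/A\big).$$
*No estimator is asymptotically linear at every $f\in\mathcal F$, and none has the limit $N(0,V(f))$ at every $f\in\mathcal F$.*
3. *If $s<d/4$ and $q<\infty$, then at every $f\in\mathcal F$,*
$$r_n^{-1}(U_n(h)-\theta(f))\rightsquigarrow N\big(0,\,2\theta(f)\|K\|_2^2/A\big).$$
*No estimator has error $o_P(r_n)$ at every $f\in\mathcal F$.*
4. *If $s\le d/4$ and $q=\infty$, there are intervals that are valid and have length $O_P(r_n)$ at every $f\in\mathcal F$. No estimator, centered at $\theta(f)$ and divided by a standard error $O_P(r_n)$, converges in distribution at every $f\in\mathcal F$.*

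**Remark 2.2.** The limits in 2 and 3 are centered at the true value. On a Sobolev space, the rate-optimal bandwidth therefore gives exact asymptotic coverage without further under-smoothing. For kernels satisfying Assumption K, this answers the question in Remark 2.2 of Delatte (2025). By 4, no estimator has such a limit on the Hölder or Nikolskii model of the same order.

**Remark 2.3.** The estimators in 2 are regular. Take a path $f(1+ug)$ with $g$ bounded and of mean zero. By Lemma 1.1, the limiting covariance between the estimator and the score is $\mathbb E[2(f-\theta(f))g]$, which is the derivative of $\theta$ along the path. Le Cam's third lemma then gives the same limit law under local alternatives.

**Remark 2.4.** The impossibility on $\mathcal H^{d/4}$ cannot be detected by a prior chosen independently of the estimator. For any prior, Egorov's theorem covers almost all of $\mathcal H^{d/4}$ by countably many sets on which $\beta_n\to0$ uniformly. Their union has an envelope. The implication from 2 to 3 in Theorem 2.3 does not use Assumption M, so some kernel estimator is efficient almost everywhere.

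The subsequence in Theorem 2.3 cannot be dropped either. For $f\in\mathcal H^{d/4}$ we have $\sum_n\beta_n(f)/n<\infty$. With $h=(\log n)^{1/(2k)}n^{-1/d}$, the bias multiplied by $\sqrt n$ is $O(\beta_n(f)\log n)$. By Kronecker's lemma, this tends to zero along a set of sample sizes, depending on $f$, of logarithmic density one.

### 2.3 Other integral functionals

The necessity statements are local and use only the curvature of the functional. We prove them for $\theta_\phi(f)=\int\phi(f)$ in the following setting.

**Assumption L.** *The function $\phi$ is continuous on $[0,\infty)$. It is twice continuously differentiable, with $\phi''\ne0$, on a compact interval $J\subset(0,\infty)$. The density $f_0$ is a Schwartz function, $\phi(f_0)$ is integrable, and $f_0$ maps a closed cube $Q$ into the interior of $J$. The set $D\supset Q$ is compact.*

Let $\mathcal S$ be the set of densities $f$ such that $f-f_0$ is infinitely differentiable and supported in $D$, and $f$ maps $Q$ into the interior of $J$. We give $\mathcal S$ the topology of uniform convergence of all derivatives. Let $\mathcal N$ be the closure of $\mathcal S$ in the supremum norm.

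**Proposition 2.5.** *Suppose that Assumptions M, R, and L hold.*

1. *Let $\beta_n(f^*)$ be unbounded for some $f^*\in\mathcal F$. If $I_n$ has length $O_P(r_n)$ at every $f\in\mathcal S$, then $\liminf_nP_f(\theta_\phi(f)\in I_n)=0$ for some $f\in\mathcal F\cap\mathcal N$. Also, no estimator of $\theta_\phi$ has error $O_P(r_n)$ at every $f\in\mathcal F\cap\mathcal N$.*
2. *Let $\beta_n(f^*)\not\to0$ for some $f^*\in\mathcal F$. There are no statistics $T_n$ and $\tilde\sigma_n>0$ such that, at every $f\in\mathcal F\cap\mathcal N$, $\tilde\sigma_n=O_P(r_n)$ and $(T_n-\theta_\phi(f))/\tilde\sigma_n$ converges in distribution.*
3. *Let $r_n=n^{-\gamma}$ with $0<\gamma\le1/2$, and let $\mathcal F$ be a Borel subset of $L^2$ with no envelope. Suppose that $T_n$ satisfies (2.1), with $\theta_\phi$ in place of $\theta$, on a dense subset of $\mathcal S$. Then, for some $f\in\mathcal F\cap\mathcal N$, $|T_n-\theta_\phi(f)|/r_n\to\infty$ in probability along a subsequence.*

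**Remark 2.5.** Take $\phi(x)=-x\log x$, a Gaussian $f_0$, and $D=Q$. Then the Shannon entropy has no asymptotically linear estimator on $\mathcal H^{d/4}$, even among densities that equal $f_0$ outside a small cube and are close to it inside. For general $\phi$ we prove necessity only.

## 3 Inference when the smoothness is unknown

### 3.1 Sobolev spaces

The last statements of Theorems 2.1 and 2.3 require good performance only at smooth densities. They therefore rule out adaptation.

**Corollary 3.1.** *Let $0<s<d/4$ and $s'>s$.*

1. *Intervals of length $O_P(n^{-\gamma(s')})$ at every $f\in\mathcal H^{s'}$ satisfy $\liminf_nP_f(\theta(f)\in I_n)=0$ for some $f\in\mathcal H^s$.*
2. *No estimator has both error $O_P(n^{-\gamma(s')})$ at every $f\in\mathcal H^{s'}$ and error $O_P(n^{-\gamma(s)})$ at every $f\in\mathcal H^s$.*

### 3.2 Sobolev balls of known radius

The balls $\mathcal H^s(L)=\{f\in\mathcal D:\|f\|_{2,s}\le L\}$ behave differently, because membership in a ball can be refuted from data (compare Donoho, 1988). Let $S\subset(0,d/4]$ be non-empty and compact, and let $\varphi_n$ be the empirical characteristic function. Put
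$$\hat N_n(s)=\int_{|\xi|\le\log n}(1+|\xi|^2)^s|\varphi_n(\xi)|^2\,d\xi.$$
Let $\hat s$ be the largest $s\in S$ with $\hat N_n(s)\le L^2+n^{-1/4}$, or $\min S$ if there is none. Set $\hat h=n^{-2/(4\hat s+d)}$.

**Theorem 3.2.** *Let $L>0$, and let $S\subset(0,d/4]$ be non-empty and compact. The following are equivalent.*

1. *One sequence of intervals is valid and has length $O_P(n^{-\gamma(s)})$ at every $f\in\mathcal H^s(L)$, for every $s\in S$.*
2. *$S$ contains no infinite strictly decreasing sequence.*

*Under 2, the intervals $U_n(\hat h)\pm z\hat\sigma_n(\hat h)$ satisfy 1, and their coverage tends to $1-\alpha$ at each such $f$.*

**Remark 3.1.** Adaptation is thus possible over every finite grid and impossible over every non-degenerate interval of orders. The finite case parallels results on confidence bands and $L^2$ confidence balls in Hoffmann and Nickl (2011) and Bull and Nickl (2013). The latter paper also brings out the role of a known radius.

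## References

Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50, 381–393.

Birgé, L., and P. Massart (1995): "Estimation of Integral Functionals of a Density," *The Annals of Statistics*, 23, 11–29.

Brown, L. D., and M. G. Low (1996): "A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524–2535.

Brown, L. D., M. G. Low, and L. H. Zhao (1997): "Superefficiency in Nonparametric Function Estimation," *The Annals of Statistics*, 25, 2607–2625.

Bull, A. D., and R. Nickl (2013): "Adaptive Confidence Sets in $L^2$," *Probability Theory and Related Fields*, 156, 889–919.

Cai, T. T., and M. G. Low (2006): "Optimal Adaptive Estimation of a Quadratic Functional," *The Annals of Statistics*, 34, 2298–2325.

Delatte, P. (2025): "Integrated Square of a Density: Asymptotic Normality and Non-Regular Semi-Parametric Inference," manuscript, University of Southern California.

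Devroye, L., and L. Györfi (1985): *Nonparametric Density Estimation: The $L_1$ View*. Wiley.

Donoho, D. L. (1988): "One-Sided Inference about Functionals of a Density," *The Annals of Statistics*, 16, 1390–1420.

Efromovich, S., and M. Low (1996): "On Optimal Adaptive Estimation of a Quadratic Functional," *The Annals of Statistics*, 24, 1106–1125.

Giné, E., and R. Nickl (2008): "A Simple Adaptive Estimator of the Integrated Square of a Density," *Bernoulli*, 14, 47–61.

Goldenshluger, A., and O. V. Lepski (2020): "Minimax Estimation of Norms of a Probability Density: I. Lower Bounds," arXiv:2008.10979.

Hall, P. (1984): "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis*, 14, 1–16.

Hall, P., and C. C. Heyde (1980): *Martingale Limit Theory and Its Application*. Academic Press.

Hoffmann, M., and R. Nickl (2011): "On Adaptive Inference and Confidence Bands," *The Annals of Statistics*, 39, 2383–2409.

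Ingster, Yu. I. (1987): "Minimax Testing of Nonparametric Hypotheses on a Distribution Density in the $L_p$ Metrics," *Theory of Probability and Its Applications*, 31, 333–337.

Kechris, A. S. (1995): *Classical Descriptive Set Theory*. Springer.

Kerkyacharian, G., and D. Picard (2002): "Minimax or Maxisets?," *Bernoulli*, 8, 219–253.

Klaassen, C. A. J. (1987): "Consistent Estimation of the Influence Function of Locally Asymptotically Linear Estimators," *The Annals of Statistics*, 15, 1548–1562.

Laurent, B. (1996): "Efficient Estimation of Integral Functionals of a Density," *The Annals of Statistics*, 24, 659–681.

Mukherjee, R., E. Tchetgen Tchetgen, and J. Robins (2015): "Lepski's Method and Adaptive Estimation of Nonlinear Integral Functionals of Density," arXiv:1508.00249.

Pfanzagl, J. (2000): "On Local Uniformity for Estimators and Confidence Limits," *Journal of Statistical Planning and Inference*, 84, 27–53.

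Putter, H., and W. R. van Zwet (1996): "Resampling: Consistency of Substitution Estimators," *The Annals of Statistics*, 24, 2297–2318.

Ritov, Y., and P. J. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *The Annals of Statistics*, 18, 925–938.

Robins, J. M., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2016): "Asymptotic Normality of Quadratic Estimators," *Stochastic Processes and their Applications*, 126, 3733–3759.

van der Vaart, A. W. (1998): *Asymptotic Statistics*. Cambridge University Press.

# Supplementary Material

Section A proves Lemma 1.1. Section B constructs the perturbations used in all lower bounds. Section C proves Proposition 2.5, and Section D derives the remaining results.

## A Proof of the expansion

*Proof of Lemma 1.1.* 1. By Plancherel's theorem,
$$\theta(f)-\theta_h=(2\pi)^{-d}\int\big(1-FK(h\xi)\big)|Ff(\xi)|^2\,d\xi.$$
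Assumption K gives
$$|1-FK(\xi)|\le C\min(1,|\xi|^{2k})\le C'\int_{|u|\le1}|e^{iu\cdot\xi}-1|^{2k}\,du.$$
The second inequality holds because the integral is continuous, is positive for $\xi\neq0$, has order $|\xi|^{2k}$ near zero, and has a positive limit at infinity. A second use of Plancherel's theorem bounds the bias by $C\int_{|u|\le1}\|\Delta^k_{hu}f\|_2^2\,du\le C'\omega_f(h)^2$. The other two bounds follow from $\|f_h\|_\infty\le\|K\|_1\|f\|_\infty$ and
$$\mathbb E\,w(X_1,X_2)^2\le\mathbb E\,K_h(X_1-X_2)^2\le h^{-d}\|K\|_2^2\|f\|_\infty.$$

2. We have $f_h\to f$ in $L^2$, and hence in $L^2(P_f)$ because $f$ is bounded.

3. We use the martingale method of Hall (1984). Put $H=h^d$, so that $H\to0$. We have $|w|\le C/H$ and $\sup_x\mathbb E|w(x,X)|\le C$. Hence $\sup_x\mathbb E|w(x,X)|^m\le CH^{1-m}$ for $m=2,4$. Continuity of translations in $L^2$ gives $H\,\mathbb E\,w^2\to\theta(f)\|K\|_2^2$. The degenerate kernel $G(x,y)=\mathbb E[w(x,X)w(y,X)]$ satisfies $|G|\le C/H$ and $\mathbb E|G(X_1,X_2)|\le C$, so $\mathbb E\,G(X_1,X_2)^2\le C/H$.

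The martingale differences $\zeta_j=n^{-1}H^{1/2}\sum_{i<j}w(X_i,X_j)$ sum to $\frac{n-1}2H^{1/2}W_n(h)$. Conditioning on $X_j$ gives
$$\sum_j\mathbb E\,\zeta_j^4\le C\big(n^{-2}H^{-1}+n^{-1}\big)\to0.$$
The sum of their conditional variances is
$$\frac H{n^2}\Big[\sum_i(n-i)G(X_i,X_i)+2\sum_{i<i'}(n-i')G(X_i,X_{i'})\Big].$$
Its mean tends to $\theta(f)\|K\|_2^2/2$, and its variance is $O(n^{-1}+H)$.

The sum of their conditional covariances with $n^{-1/2}\ell(X_j)$ is $H^{1/2}n^{-3/2}\sum_i(n-i)v(X_i)$, where $v(x)=\mathbb E[w(x,X)\ell(X)]$. The function $v$ has mean zero, and the Cauchy–Schwarz inequality gives $\mathbb E\,v^2\le C\,\mathbb E\,\ell^2$. This sum therefore has variance $O(H)$. The terms $n^{-1/2}\ell(X_j)$ satisfy Lindeberg's condition. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device yield the joint limit.

The histogram is $L^1$-consistent at every density (Devroye and Györfi, 1985, Chapter 3). A binomial count with mean $\mu$ has fourth moment at most $C(\mu+\mu^4)$, which gives $\mathbb E\int\hat f_n^4=O(1)$. By interpolation, $\hat f_n\to f$ in $L^2$ and $L^3$ in probability. This proves ratio-consistency. Since $nh^d=O(1)$, the remainder in part 2 is $o_P(\hat\sigma_n(h))$. The studentized limit follows from the joint limit along any subsequence on which $nh^d$ converges, and hence along the whole sequence. □

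## B Perturbations

In Sections B and C, Assumptions R and L are in force and $\theta$ stands for $\theta_\phi$. After a change of sign we may suppose that $\phi''>0$ on $J$. For $f\in\mathcal S$, put
$$\kappa_f=\tfrac12\int_Q\phi''(f)\ \ge\ \kappa_0:=\tfrac12|Q|\min_J\phi''>0.$$

Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $Z(t)$ be the set of $y\in\mathbb Z^d$ with $t(y+[0,1]^d)\subset Q$. For signs $\tau\in\{-1,1\}^{Z(t)}$, define
$$g_{t,\tau}(x)=\sum_{y\in Z(t)}\tau_y\,\psi(x/t-y).$$
This function is supported in $Q$, has integral zero, and is bounded by $\|\psi\|_\infty$. Its derivatives of order $k$ are bounded by $Ct^{-k}$. Hence, uniformly in $t$ and $\tau$,
$$\omega_{g_{t,\tau}}(u)\le C\min(1,u/t)^k. \tag{B.1}$$

**Lemma B.1.** *Fix $f\in\mathcal S$, numbers $b,\lambda>0$, and an integer $M\ge1$. For large $n$, all the functions*
$$f_{n,\tau}=f+\sqrt{br_n}\,g_{\lambda h_n,\tau}$$
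*belong to $\mathcal S$. Let $\bar P_n$ be the joint law of uniformly random signs $\tau$ and a sample of size $N=Mn$ from $f_{n,\tau}$.*

1. *The $\chi^2$-divergence of the law of the sample from $P_f^N$ is at most $\exp(C_0M^2b^2\lambda^d)-1$, where $C_0$ depends only on $Q$ and $J$.*
2. *$(\theta(f_{n,\tau})-\theta(f))/r_n\to\kappa_fb$ in probability.*
3. *For every mean-zero $\ell\in L^2(P_f)$, $\limsup_n\bar{\mathbb E}_n\big(N^{-1/2}\sum_{i\le N}\ell(X_i)\big)^2\le\mathbb E_f\,\ell^2$.*

*Proof.* Write $\delta^2=br_n$ and $t=\lambda h_n$. Membership in $\mathcal S$ follows from $\delta\to0$.

1. This is the computation of Ingster (1987). Put $c_y=\int_Q\psi(x/t-y)^2/f(x)\,dx\le t^d/\min J$. With $\tau'$ an independent copy of $\tau$,
$$1+\chi^2=\mathbb E\Big(1+\delta^2\sum_y\tau_y\tau_y'c_y\Big)^N\le\prod_y\cosh(N\delta^2c_y)\le\exp(C_0N^2\delta^4t^d).$$
Here we used that the base of the power is non-negative and that $\#Z(t)\le|Q|t^{-d}$. By (1.1), $N^2\delta^4t^d=M^2b^2\lambda^d$.

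2. For $v\in L^2(Q)$, the Cauchy–Schwarz inequality on each cell gives
$$\mathbb E\Big(\int vg_{t,\tau}\Big)^2\le t^d\int_Qv^2. \tag{B.2}$$
By Taylor's formula, uniformly in $\tau$,
$$\theta(f_{n,\tau})-\theta(f)=\delta\int_Q\phi'(f)g_{t,\tau}+\frac{\delta^2}2\int_Q\phi''(f)g_{t,\tau}^2+o(\delta^2).$$
The second integral does not depend on $\tau$ and tends to $2\kappa_f$. By (B.2), the first term divided by $r_n$ has second moment $O(n^{-2}r_n^{-3})=O(n^{-1/2})$.

3. Given $\tau$, the second moment is at most $\int\ell^2f_{n,\tau}+N\delta^2(\int\ell g_{t,\tau})^2$. Since $f$ is bounded below on $Q$, we have $\ell\in L^2(Q)$, and the first term tends to $\mathbb E_f\,\ell^2$ uniformly in $\tau$. By (B.2), the second has mean $O(1/(nr_n))\to0$. □

We shall add perturbations whose amplitudes $\delta_j$ and scales $t_j$ satisfy
$$\delta_{j+1}\le\delta_j/2,\qquad\delta_{j+1}t_{j+1}^{-k}\ge2\delta_jt_j^{-k}. \tag{B.3}$$
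We have $r_n\to0$ and $r_n^{1/2}h_n^{-k}\ge n^{k/d-1/4}\to\infty$. So, for fixed $b$ and $\lambda$, the choice $\delta_{j+1}=\sqrt{br_n}$, $t_{j+1}=\lambda h_n$ satisfies (B.3) for all large $n$.

**Lemma B.2.** *Assume (B.3). For $j\ge1$ let $f_j=f_{j-1}+e_j+\delta_jg_j\in\mathcal S$. Here $g_j$ is zero or of the form $g_{t_j,\tau}$, and $e_j$ is supported in $D$ with $\|e_j\|_{C^k}\le2^{-j}$. Then $f_j$ converges uniformly to some $f\in\mathcal N$, and*
$$\omega_f(t)\le C\Big(t^k+\sup_j\delta_j\min(1,t/t_j)^k\Big). \tag{B.4}$$
*Under Assumption M, if $\delta_j=O(\omega_{f^*}(t_j))$ for some $f^*\in\mathcal F$, then $f\in\mathcal F$.*

*Proof.* The increments are summable in supremum norm. By (B.1),
$$\omega_f(t)\le Ct^k+Ct^k\sum_{t_j>t}\delta_jt_j^{-k}+C\sum_{t_j\le t}\delta_j.$$
By (B.3), $t_j$ decreases to zero and each sum is at most twice its largest term. This gives (B.4). Under the last hypothesis, (1.2) and Remark 1.1 bound the right side of (B.4) by $C\omega_{f^*}(t)$ for $t\le1$. □

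**Passing to the limit.** For fixed $n$, uniform convergence in $\mathcal N$ implies convergence of $\theta(f)$, and of $P_f^n$ in total variation. If $I$ is a closed, possibly empty, random interval based on $n$ observations, Fatou's lemma then shows that
$$f\mapsto P_f(\theta(f)\in I)\quad\text{is upper semi-continuous on }(\mathcal N,\|\cdot\|_\infty). \tag{B.5}$$
A strict upper bound on this probability at $f_j$ therefore persists within some distance $\eta_j\in(0,1]$ of $f_j$. In each inductive construction below we require
$$\|f_i-f_{i-1}\|_\infty\le2^{-i}\min_{1\le j<i}\eta_j\qquad(i\ge2). \tag{B.6}$$
The limit density then inherits the bound obtained at every stage.

**Lemma B.3.** *Let the intervals $I_n$ have length $O_P(r_n)$ at $f\in\mathcal S$, and let $j\ge1$. There are $\lambda\in(0,1]$ and $0<b_1<\dots<b_j$ with the following property. For every large $n$, some density $f'=f+\sqrt{b_ir_n}\,g_{\lambda h_n,\tau}\in\mathcal S$ satisfies $P_{f'}(\theta(f')\in I_n)<4/j$.*

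*Proof.* Choose $a>0$ with $P_f(|I_n|>ar_n)\le1/j$ for large $n$, and put $b_i=i(a+3)/\kappa_f$. An interval of length at most $ar_n$ meets at most one of the windows
$$\theta(f)+r_n[\kappa_fb_i-1,\ \kappa_fb_i+1],\qquad i=1,\dots,j.$$
So, for each large $n$, some window $i$ is met with $P_f$-probability at most $2/j$.

Choose $\lambda\le1$ with $\exp(C_0b_j^2\lambda^d)-1\le j^{-2}$, and apply Lemma B.1 with $M=1$ to each of $b_1,\dots,b_j$. Under the mixture for $b_i$, window $i$ is met with probability at most $3/j$. It contains $\theta(f_{n,\tau})$ with probability tending to one. The coverage averaged over $\tau$ is thus below $4/j$ for large $n$, and so is the coverage for some $\tau$. □

## C Proof of the lower bounds

### C.1 Intervals and rates

*Proof of Proposition 2.5, part 1.* We may take $I_n$ closed. Start from $f_0$. Given $f_{j-1}\in\mathcal S$, apply Lemma B.3 to it. Choose $n_j>n_{j-1}$ so large that the lemma applies, that (B.3) and (B.6) hold, and that
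$$\beta_{n_j}(f^*)\ge4^k\lambda^{-2k}b_j.$$
Let $f_j$ be the density supplied by the lemma. By (1.2), the amplitude and scale of the new perturbation satisfy
$$\delta_j^2\le b_jr_{n_j}\le4^{-k}\lambda^{2k}\omega_{f^*}(h_{n_j})^2\le\omega_{f^*}(t_j)^2.$$
By Lemma B.2 the limit $f$ belongs to $\mathcal F\cap\mathcal N$. Its coverage at sample size $n_j$ is below $4/j$ for every $j$.

Now suppose that $T_n$ has error $O_P(r_n)$ on $\mathcal F\cap\mathcal N$. Let $r_n'=a_nr_n$ with $1\le a_n\to\infty$. By (1.2), the sequence $\beta'_n$ associated with $r'_n$ satisfies $\beta_n'\ge4^{-k}a_n^{-1-4k/d}\beta_n$. If $a_n$ grows slowly enough, then $r_n'\to0$ and $\beta_n'(f^*)$ is unbounded. The intervals $T_n\pm r_n'$ have coverage tending to one on $\mathcal F\cap\mathcal N$, which contradicts the first statement at rate $r_n'$. □

### C.2 Limit laws

At scales finer than $h_n$, a perturbation moves the parameter by much more than it moves the law of the data. Baire's theorem shows that this is incompatible with a limit law at every density.

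*Proof of Proposition 2.5, part 2.* Suppose that such statistics exist, and that $\beta_n(f^*)\ge\varepsilon>0$ for infinitely many $n$.

*Step 1: a compact family.* Let $(\lambda_j)$ be a sequence in $\{1,1/2,1/3,\dots\}$ that takes each value infinitely often. Among the above sample sizes, choose $n_1<n_2<\cdots$ so that
$$t_j=\lambda_jh_{n_j},\qquad\delta_j=\lambda_j^k\sqrt{r_{n_j}}$$
satisfy (B.3), and so that $2\delta_1\|\psi\|_\infty$ is smaller than the distance from $f_0(Q)$ to the complement of $J$. By (1.2), $\delta_j\le2^k\varepsilon^{-1/2}\omega_{f^*}(t_j)$.

Set $g_{t,0}=0$ and define
$$\Omega=\prod_j\big(\{0\}\cup\{-1,1\}^{Z(t_j)}\big),\qquad f_x=f_0+\sum_j\delta_jg_{t_j,x_j}\quad(x\in\Omega).$$
The space $\Omega$ is compact and metrizable. The map $x\mapsto f_x$ is continuous in supremum norm, and $f_x\in\mathcal F\cap\mathcal N$ by Lemma B.2. A *cylinder* is a set obtained by fixing finitely many initial coordinates. Put
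$$Y_n(x)=\frac{T_n-\theta(f_x)}{\tilde\sigma_n},\qquad\mu_n(x)=\mathbb E_{f_x}\arctan Y_n(x).$$
Each $\mu_n$ is continuous, and $\mu_n(x)$ converges for every $x$.

*Step 2: uniform tightness on a cylinder.* For integers $a\ge1$, consider the sets
$$\Omega_a=\big\{x:\ P_{f_x}(|Y_n(x)|\le a,\ \tilde\sigma_n\le ar_n)\ge1/2\ \text{ for all }n\big\}.$$
They cover $\Omega$, and they are closed by (B.5). By Baire's theorem, some $\Omega_a$ contains a cylinder $\Gamma$. Fix this $a$ and put
$$c=\frac{\kappa_0}{4a(1+(a+1)^2)}.$$
Choose $\lambda\in\{1,1/2,\dots\}$ so small that $b=\lambda^{2k}$ satisfies
$$\kappa_0b\le2a,\qquad\frac\pi2\big(e^{C_0b^2\lambda^d}-1\big)^{1/2}\le\frac{cb}2. \tag{C.1}$$
This is possible because the left side of the second inequality is $O(b\lambda^{d/2})$.

*Step 3: near constancy on a smaller cylinder.* The closed sets
$$\{x\in\Gamma:\ |\mu_n(x)-\mu_m(x)|\le cb/8\ \text{ for all }n\ge m\},\qquad m\ge1,$$
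cover $\Gamma$, so one of them contains a cylinder $\Gamma'$. Shrink $\Gamma'$ until the corresponding $\mu_m$ varies by at most $cb/8$ on it. Then
$$|\mu_n(x)-\mu_n(x')|\le3cb/8\qquad(x,x'\in\Gamma',\ n\ge m). \tag{C.2}$$

*Step 4: contradiction.* Take $x\in\Gamma'$ with finitely many non-zero coordinates, so that $f_x\in\mathcal S$. Let $j\to\infty$ through the indices with $\lambda_j=\lambda$, and write $n=n_j$. Let $x^\tau$ be $x$ with its $j$th coordinate replaced by the signs $\tau$. For large $j$, we have $x^\tau\in\Gamma'$, and $f_{x^\tau}$ is the perturbation of $f_x$ in Lemma B.1 with parameters $b$, $\lambda$, and $M=1$.

By part 2 of that lemma, $\theta(f_{x^\tau})-\theta(f_x)\ge\kappa_0br_n/2$ with probability tending to one. Monotonicity of $\arctan$, part 1 of the lemma, and (C.1) give
$$\mathbb E_\tau\,\mu_n(x^\tau)\le\mathbb E_{f_x}\arctan\Big(Y_n(x)-\frac{\kappa_0br_n}{2\tilde\sigma_n}\Big)+\frac{cb}2+o(1).$$
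On the event in the definition of $\Omega_a$, the shift inside $\arctan$ is at least $\kappa_0b/(2a)$, a number at most one. The derivative of $\arctan$ is at least $1/(1+(a+1)^2)$ on $[-a-1,a]$. Since the event has probability at least $1/2$, the expectation on the right is at most $\mu_n(x)-cb$. Thus
$$\mathbb E_\tau\,\mu_n(x^\tau)\le\mu_n(x)-cb/2+o(1),$$
which contradicts (C.2). □

### C.3 Asymptotic linearity

Here the model may allow only perturbations with a very small $b$. We compensate by using $Mn$ observations with $M$ large. The change in the parameter is then large relative to $r_{Mn}$, while the $\chi^2$-divergence stays bounded as $n\to\infty$. For this to work, $b$ must be fixed before $n$ is chosen. The first step obtains this from the absence of an envelope.

*Proof of Proposition 2.5, part 3.*

*Step 1: a tree inside the model.* A countable union of sets with envelopes $\varepsilon^{(i)}$ has the envelope $\sum_i2^{-i}\min(1,\varepsilon_n^{(i)})$. Every non-empty Borel subset of a Polish space is a continuous image of $\mathbb N^{\mathbb N}$ (Kechris, 1995, Theorem 13.7). Write $\mathcal F=\Phi(\mathbb N^{\mathbb N})$ with $\Phi$ continuous into $L^2$.

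Let $O$ be the union of all cylinders of $\mathbb N^{\mathbb N}$ whose image has an envelope. There are countably many cylinders, so $\Phi(O)$ has an envelope. Hence the complement $\Lambda$ of $O$ is non-empty. If a cylinder $\Gamma$ meets $\Lambda$, then $\Phi(\Gamma\cap\Lambda)$ has no envelope. Otherwise $\Phi(\Gamma)$ would have one, and $\Gamma$ would lie in $O$. In particular, $\sup_{x\in\Gamma\cap\Lambda}\beta_n(\Phi(x))$ does not tend to zero. As $\beta_n\circ\Phi$ is lower semi-continuous, we obtain the following.

> (∗) For every cylinder $\Gamma$ meeting $\Lambda$ there is $b>0$ such that, for infinitely many $n$, some cylinder $\Gamma'\subsetneq\Gamma$ meets $\Lambda$ and satisfies $\beta_n\circ\Phi>b$ on $\Gamma'$.

*Step 2: the induction.* Start from $f_0$ and $\Gamma_0=\mathbb N^{\mathbb N}$. Suppose that $f_{j-1}\in\mathcal S$ and a cylinder $\Gamma_{j-1}$ meeting $\Lambda$ are given. Take $b$ from (∗) for $\Gamma_{j-1}$. By density, choose $f=f_{j-1}+e_j\in\mathcal S$ at which (2.1) holds, with $\|e_j\|_{C^k}\le2^{-j}$ and with $\|e_j\|_\infty$ at most half the bound in (B.6). Put $a=j(1+\|\ell_f\|_{L^2(P_f)})$, and choose an integer $M$ with
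$$\kappa_0bM^\gamma/2>a+1+j.$$

Apply Lemma B.1 to $f$ with these $b$ and $M$ and with $\lambda=1$. Write $N=Mn$. As $n\to\infty$, the following hold under $\bar P_n$.

- The remainder in (2.1) for $f$, at sample size $N$, is at most $r_N$ in absolute value with probability tending to one. Indeed, $\bar P_n(E)\le(1+\chi^2)^{1/2}P_f^N(E)^{1/2}$ for every event $E$ determined by the sample, and $\chi^2$ is bounded in $n$.
- The linear term in (2.1) exceeds $ar_N$ in absolute value with probability at most $j^{-2}+o(1)$. This follows from part 3 of the lemma and $r_N\ge N^{-1/2}$.
- With probability tending to one, $\theta(f_{n,\tau})-\theta(f)\ge\kappa_0br_n/2>(a+1+j)r_N$.

Consequently, for every large $n$, some $\tau$ satisfies
$$P_{f_{n,\tau}}\big(|T_N-\theta(f_{n,\tau})|\le jr_N\big)<2/j. \tag{C.3}$$
Choose such an $n=n_j$ among those provided by (∗). Take it large enough that (B.3) and (B.6) hold and that $N_j=Mn_j$ exceeds $N_{j-1}$. Let $f_j=f_{n_j,\tau}$, and let $\Gamma_j$ be the cylinder that (∗) provides for $n_j$.

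*Step 3: the limit.* The cylinders $\Gamma_j$ decrease strictly, so they have a common point $x^*$. Put $f^*=\Phi(x^*)\in\mathcal F$. At every stage, with the value of $b$ used at that stage,
$$\delta_j^2=br_{n_j}<\omega_{f^*}(h_{n_j})^2=\omega_{f^*}(t_j)^2.$$
By Lemma B.2, $f_j$ converges to some $f_\infty\in\mathcal F\cap\mathcal N$. By (B.6), this density inherits (C.3):
$$P_{f_\infty}\big(|T_{N_j}-\theta(f_\infty)|\le jr_{N_j}\big)<2/j\qquad\text{for all }j.$$
This proves the claim. □

## D Proofs of the main results

We return to $\phi(x)=x^2$. Take a smooth density $f_0$, a cube $Q$ on which it is positive, a suitable interval $J$, and a compact set $D$ containing its support. Then Assumption L holds and every member of $\mathcal S$ is smooth. By Remark 1.1, $\mathcal S\subset\mathcal F$ under Assumption M.

### D.1 The three equivalences

*Proof of Theorem 2.1.* Part 1 of Proposition 2.5 gives the last statement, and shows that each of 1 and 2 implies 3.

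Assume 3. Lemma 1.1 gives $\mathbb E|U_n(h_n)-\theta(f)|=O(r_n)$, which proves 1. It also gives
$$B(f):=\sup_m|\theta_{h_m}-\theta(f)|/r_m<\infty.$$
Choose $m_n\to\infty$, independently of $f$, so slowly that $\sum_{m\le m_n}r_m^{-1}(r_n+n^{-1}h_m^{-d/2})\to0$. Put
$$\hat B_n=\max_{m\le m_n}|U_n(h_m)-U_n(h_n)|/r_m.$$
By Lemma 1.1, the mean absolute difference between $\hat B_n$ and $\max_{m\le m_n}|\theta_{h_m}-\theta(f)|/r_m$ is at most a constant times this sum. Hence $\hat B_n\to B(f)$ in probability. Since $\hat\sigma_n(h_n)$ has exact order $r_n$ in probability,
$$|\theta_{h_n}-\theta(f)|\le\hat B_nr_n+o_P(\hat\sigma_n(h_n)).$$
By part 3 of Lemma 1.1, the intervals $U_n(h_n)\pm(z\hat\sigma_n(h_n)+\hat B_nr_n)$ are valid and have length $O_P(r_n)$. □

*Proof of Theorem 2.2.* Part 2 of Proposition 2.5 shows that 1 implies 2. Assume 2, and take $h^d=Ah_n^d$. Then $n^2h^d=A/r_n^2\to\infty$ and $nh^d\le A$. Part 3 of Lemma 1.1 applies, and $\hat\sigma_n(h)$ has exact order $r_n$ in probability. By (1.2), the bias is $O(\beta_n(f)r_n)=o(r_n)$. This gives the normal limit, and with it 1. □

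The next lemma removes the need to assume regularity.

**Lemma D.1.** *If $\sqrt n(T_n-\theta(f))\rightsquigarrow N(0,V(f))$ at every $f\in\mathcal S$, then $T_n$ is asymptotically linear on a dense subset of $\mathcal S$.*

*Proof.* The set $\mathcal S$ is relatively open in a closed subset of a Fréchet space, so it is a Baire space. Let $\rho_n(f)$ be the bounded-Lipschitz distance between the law of $\sqrt n(T_n-\theta(f))$ under $f$ and $N(0,V(f))$. The functions $\rho_n$ are continuous and tend to zero pointwise. For each integer $m\geq1$, the union over $N$ of the interiors of the closed sets
$$\{f:\rho_n(f)\le1/m\ \text{ for all }n\ge N\}$$
is therefore open and dense. The intersection of these unions over $m$ is dense. At each of its points $f$, we have $\rho_n(f_n)\to0$ whenever $f_n\to f$ in $\mathcal S$.

Fix such an $f$. As a continuous density it is not uniform on a set, so $V(f)>0$. The path $u\mapsto f\{1+u(f-\theta(f))\}$ lies in $\mathcal S$ for small $|u|$ and is continuous. At $u=0$ it is differentiable in quadratic mean, with score $f-\theta(f)$ and information $V(f)/4$. The derivative of $\theta$ there is $V(f)/2$, so the information bound along the path is $V(f)$.

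By the choice of $f$, the estimator is regular along this path, and its limit attains the bound. In a model that is differentiable in quadratic mean with positive information, such an estimator is asymptotically linear in the efficient influence function (van der Vaart, 1998, Lemma 8.14). □

*Proof of Theorem 2.3.* Part 3 of Proposition 2.5 and Lemma D.1 give the last statement. Hence each of 1 and 4 implies 2. Also, 3 implies 1, and it implies 4 when $\gamma=1/2$.

Assume 2, with envelope $\varepsilon_n$. Choose $A_n\to\infty$ with $1\le A_n\le\sqrt n$ and $A_n^{2k/d}\varepsilon_n\to0$, and set $h^d=A_nh_n^d$. Then $h\to0$. By (1.2) and Lemma 1.1, the bias is $O(A_n^{2k/d}\varepsilon_nr_n)=o(r_n)$, and $\mathbb E\,W_n(h)^2=O(r_n^2/A_n)$. Part 2 of that lemma now gives 3. □

### D.2 Besov models

*Proof of Corollary 2.4.* Monotonicity of $\omega_f$ gives $\omega_f(t)=O(t^s)$ on $\mathcal B_q^s$, and $\omega_f(t)=o(t^s)$ if $q<\infty$. For $s>d/4$, the sequence $n^{1/2-2s/d}$ is an envelope. For $s\le d/4$, we have $r_n=h_n^{2s}$ and
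$$\beta_n(f)=\big(\omega_f(h_n)/h_n^s\big)^2.$$
The positive statements follow from Lemma 1.1 and the three theorems. For $s\le d/4$, it remains to show that there is no envelope when $q<\infty$, and that $\beta_n(f)\not\to0$ for some $f$ when $q=\infty$.

Choose $v\ne0$ so that $k|v|$ is less than the distance from the support of $\psi$ to the boundary of the unit cube. Then
$$\|\Delta_{tv}^kg_{t,\tau}\|_2^2=\#Z(t)\,t^d\,\|\Delta_v^k\psi\|_2^2,$$
so $\omega_{g_{t,\tau}}(t)\ge c>0$ for small $t$.

Put $a_j=2^{-j}$ if $q<\infty$, and $a_j=1$ if $q=\infty$. Let $t_j=h_{n_j}$, $\delta_j=a_jt_j^s$, and $f=f_0+\sum_j\delta_jg_{t_j,\tau_j}$, with arbitrary signs. Since $0<s<k$, we can let $n_j$ grow so fast that the partial sums lie in $\mathcal S$, that (B.3) holds, and that
$$t_j^k+\sum_{i<j}\delta_i(t_j/t_i)^k+\sum_{i>j}\delta_i=o(\delta_j).$$
By (B.1) and the triangle inequality, $\omega_f(t_j)\ge c\delta_j/2$ for large $j$. Thus $\beta_{n_j}(f)\ge c^2a_j^2/4$.

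If $q=\infty$, then (B.4) gives $f\in\mathcal B_\infty^s$, and $\beta_n(f)\not\to0$. If $q<\infty$, then (B.1) bounds the $L^q(dt/t)$ norm of $t^{-s}\omega_f(t)$ on $(0,1)$ by $C(1+\sum_ja_j)$, so $f\in\mathcal B_q^s$. Given any positive $\varepsilon_n\to0$, we may also require $\varepsilon_{n_j}\le8^{-j}$. Then $\beta_{n_j}(f)/\varepsilon_{n_j}\to\infty$, so $\varepsilon_n$ is not an envelope. □

### D.3 Unknown smoothness

*Proof of Corollary 3.1.* We have $\gamma(s')>\gamma(s)$, and $\mathcal H^{s'}$ contains the smooth densities. By part 3 of Corollary 2.4, no estimator attains the rate $n^{-\gamma(s')}$ on $\mathcal H^s$. Condition 3 of Theorem 2.1 therefore fails for this model and rate, and the last statement of that theorem gives 1.

An estimator with error $O_P(n^{-\gamma(s')})$ at smooth densities satisfies (2.1) there, with $\ell_f=0$ and $r_n=n^{-\gamma(s)}$. At this rate $\mathcal H^s$ has no envelope, so the last statement of Theorem 2.3 gives 2. □

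*Proof of Theorem 3.2.* Assume 2, and let $f\in\mathcal H^{\min S}(L)$. By compactness and monotone convergence, there is a largest $s^*\in S$ with $\|f\|_{2,s^*}\le L$. Since $\mathbb E\big||\varphi_n(\xi)|^2-|Ff(\xi)|^2\big|\le2n^{-1/2}$,
$$\sup_{s\in S}\Big|\hat N_n(s)-\int_{|\xi|\le\log n}(1+|\xi|^2)^s|Ff(\xi)|^2\,d\xi\Big|=O_P\big(n^{-1/2}(\log n)^{3d/2}\big).$$
Hence $\hat s\ge s^*$ with probability tending to one.

If $s^*<\max S$, condition 2 provides a smallest $s^+\in S$ above $s^*$. Then $\hat N_n(s^+)$ tends in probability to $\|f\|_{2,s^+}^2\in(L^2,\infty]$. As $\hat N_n$ is non-decreasing in $s$, we conclude in all cases that $P_f(\hat s=s^*)\to1$. Theorem 2.2, applied to $\mathcal H^{s^*}$ with $r_n=n^{-\gamma(s^*)}$ and $A=1$, gives the stated coverage and length.

Conversely, suppose that $s_0>s_1>\cdots$ lie in $S$ and that intervals $I_n$, which we may take closed, satisfy 1. By dilation, choose the smooth density $f_0$ with $\|f_0\|_{2,s_0}<L$. Suppose that $f_{j-1}\in\mathcal S$ has $\|f_{j-1}\|_{2,s_{j-1}}<L$. Apply Lemma B.3 to it with the rate $r_n=n^{-\gamma(s_{j-1})}=h_n^{2s_{j-1}}$.

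Interpolation between $L^2$ and $H^k$ gives $\|g_{t,\tau}\|_{2,s_j}\le Ct^{-s_j}$ for $t\le1$. The perturbation supplied by the lemma therefore has $\|\cdot\|_{2,s_j}$-norm $O(h_n^{s_{j-1}-s_j})\to0$. For a large enough $n_j>n_{j-1}$, we obtain $f_j\in\mathcal S$ that satisfies (B.6), has $\|f_j\|_{2,s_j}<L$, and has coverage below $4/j$ at sample size $n_j$.

The uniform limit of the $f_j$ belongs to $\mathcal H^{\min S}(L)$ by Fatou's lemma. Its coverage tends to zero along $(n_j)$, which contradicts 1. □
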